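# Planning Faster than Value Iteration: Solving Markov Decision Processes in Time Sublinear in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic methods for offline reinforcement learning (RL) turn a dataset into a penalized Markov decision process (MDP) and then solve it. For an MDP with $m$ nonzero transition probabilities and effective horizon $H=1/(1-\gamma)$, value iteration takes time $\widetilde O(mH)$. On general sparse MDPs, every alternative known to us either keeps the factor $H$ or takes time at least quadratic in the number of states.

We give a randomized algorithm that finds an $\epsilon$-optimal policy of every discounted MDP in time $\widetilde O(mH^{3/4})$, with polylogarithmic dependence on $1/\epsilon$. It needs no mixing, reversibility or coverage assumption. The algorithm follows a path of regularized MDPs in long steps. Convexity forces the errors of these steps to have a small sum at every state, and we show how to repair an error at a cost proportional to its total mass. The result speeds up pessimistic planning from offline data. It also solves average-reward MDPs with bias span $B$ in time $\widetilde O(m((B+1)/\epsilon)^{3/4})$.

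## 1 Introduction

Offline RL seeks a good policy from a fixed dataset. Rashidinejad et al. (2021) showed that one principle, maximizing a lower confidence bound (LCB) on the value, works for datasets ranging from expert demonstrations to uniform exploration. In an MDP, the principle amounts to subtracting a penalty from the empirical rewards and solving the resulting control problem.

The effective horizon $H=1/(1-\gamma)$ enters this method twice. It governs the number of samples, which those authors asked to improve and for which Li et al. (2024) obtained the optimal exponent. It also governs the computation, since value iteration makes about $H$ sweeps over the model. This paper concerns the second cost, which model-based RL inherits from dynamic programming.

Consider an MDP with $S$ states, $A$ state-action pairs and $m$ nonzero transition probabilities. General planning algorithms fall into two groups.

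- **Dynamic programming.** Value iteration takes time $\widetilde O(mH)$. Sampling and variance reduction lower the cost of a sweep when transition rows are dense, but the resulting bounds remain at least $AH$.
- **Linear programming.** Interior point methods depend on $H$ only through logarithms. Their running times are at least $S^2$, even when $m=O(S)$.

### 1.1 Motivating questions

In smooth convex optimization, acceleration reduces the dependence on the condition number while keeping iterations cheap. The corresponding question for MDPs is the following.

**Question 1 (Acceleration).** *Can every discounted MDP be solved in time nearly linear in $m$ and polynomially smaller than $mH$?*

Methods that only form linear combinations of Bellman updates cannot do this (Goyal and Grand-Clément, 2023; Lee and Ryu, 2023). On the other hand, a *fixed* policy can be evaluated in time $\widetilde O(m)$ by a directed Laplacian solver. The obstacle is that improvements may depend on one another through a chain of $H$ states, with each evaluation revealing only the next few.

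Such a chain may occupy a tiny part of the MDP. This suggests a second question.

**Question 2 (Local correction).** *If a value function is accurate at most states, can it be repaired at a cost proportional to its total error, without knowing where the error lies?*

### 1.2 Main results

We answer both questions affirmatively. Table 1 compares the resulting bound with earlier ones.

| Method | Time | Time when $m=O(S)$ |
|---|---|---|
| Value iteration | $mH$ | $SH$ |
| Jin et al. (2024) | $m+AH^2$ | $SH^2$ |
| Jin et al. (2025) | $m+\sqrt{mA}\,H$ | $SH$ |
| van den Brand et al. (2021) | $AS+S^{2.5}$ | $S^{2.5}$ |
| **Theorem 3** | $mH^{3/4}$ | $SH^{3/4}$ |

*Table 1: Time to compute an $\epsilon$-optimal policy, up to polylogarithmic factors.*

We treat three problems in turn.

**Markov chains.** After nearly linear preprocessing of a chain, we can take any nonnegative reward vector and list the states whose value is large. The cost is $\widetilde O(\sqrt H)$ per unit of total value, where states are weighted by their degrees (Theorem 1).

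**Regularized MDPs.** Suppose a Bellman subsolution has error $D$, with $\|D\|_\infty\le\Delta$. We repair it in time $\widetilde O(m+(\Delta+\sqrt H)\|D\|_{\deg})$, where $\|\cdot\|_{\deg}$ is the degree-weighted $\ell_1$ norm (Theorem 2).

**General MDPs.** We remove the regularization in $\widetilde O(H^{3/4})$ steps. At every state, the errors created by all these steps sum to $\widetilde O(H^{1/4})$. Repairing them gives the running time $\widetilde O(mH^{3/4})$ (Theorem 3).

**Notation.** Vector inequalities and maxima are entrywise, and $\{u\ge a\}$ denotes $\{s:u(s)\ge a\}$. The notation $\widetilde O$ hides fixed powers of the logarithms of $m$, $H$, inverse accuracies, inverse failure probabilities and upper bounds on input magnitudes. Real arithmetic, square roots, logarithms and uniform random draws have unit cost.

## 2 Background and problem formulation

### 2.1 Markov decision processes

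An MDP has finitely many states and actions, rewards $r(s,a)\in[0,1]$, transition rows $P_{s,a}$ and a discount factor $\gamma$. The nonzero entries of $P$ are given as a list, so $S\le A\le m$. We write $V^\pi$ for the value of a policy and $V^\star$ for the optimal value. A policy is $\epsilon$-optimal if $V^\pi\ge V^\star-\epsilon$ at every state.

We assume $\epsilon\le1$. We also assume $\gamma\ge1/2$, since otherwise value iteration takes time $\widetilde O(m)$.

### 2.2 Offline data and pessimistic planning

A dataset of $N$ tuples $(s,a,r,s')$ determines empirical rewards $\hat r$ and transitions $\hat P$. Let $\hat m\le N$ be the number of distinct observed triples $(s,a,s')$.

Given a penalty $b\ge0$, the *pessimistic MDP* assigns reward $\hat r-b$ and transitions $\hat P$ to each observed pair. Every state also has a stopping action of value zero, which stands for an arbitrary action in the true MDP. Value iteration in this MDP is the LCB update of Rashidinejad et al. (2021), run without data splitting and with values clipped at zero.

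### 2.3 Markov chains and linear systems

We use one external algorithmic result.

**Lemma 1 (Cohen et al., 2016, 2018).** *Let $M$ be a nonnegative square matrix whose dimension and number of nonzero entries are at most $k$, and whose row sums are at most $1-1/\kappa$. Given $y$ and $\zeta\in(0,1/2)$, one can find $x$ with $\|(I-M)x-y\|_\infty\le\zeta\|y\|_\infty$ in expected time $k\log^{O(1)}(k\kappa/\zeta)$. The same holds for $M^\top$.*

The cited solvers for row- or column-diagonally dominant systems succeed with high probability. Checking the residual and repeating gives the form above.

Now let $M$ have row sums at most $\gamma$, and put $G=(I-M)^{-1}$. We view $M$ as a chain that is killed with the missing probability. A vector $u$ is *superharmonic* if $u\ge Mu$, or equivalently if $u=Gg$ for some $g\ge0$. Such vectors are nonnegative. Inspecting a largest coordinate gives the maximum principle: for $a\ge0$,

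$$
x\le Mx\text{ on }U\quad\text{and}\quad x\le a\text{ off }U
\qquad\Longrightarrow\qquad x\le a. \tag{1}
$$

Let $\deg(s)$ be one plus the number of nonzero transition entries leaving $s$ plus the number entering $s$. In an MDP, entries of all actions are counted. Thus $\sum_s\deg(s)\le3m$. Define

$$
\operatorname{vol}(U)=\sum_{s\in U}\deg(s),\qquad \|x\|_{\deg}=\sum_s\deg(s)|x(s)|.
$$

## 3 A warm-up: locating large values in a Markov chain

Fix a chain $M$. Given a sparse vector $g\ge0$, we want to find the states where $u=Gg$ is at least one, without reading the whole chain.

### 3.1 Why is backward propagation too slow?

One can push rewards backward along edges until all residuals are small. A residual of size $1/H$ can still create value one, so the usual analysis allows $H$ pushes per unit of value. Backward random walks have the same cost, because they can take $H$ steps. An overhead of $H$ would erase the entire gain in Section 5.

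We instead estimate $u$ on nested random sets of *landmarks*, beginning with the sparsest. Few walks are needed at a sparse level. At a dense level, each walk visits few distinct states, and linear algebra can skip its repeated visits.

### 3.2 Algorithm and its performance guarantee

**Algorithm 1 (Locate).** Set $\ell=\lceil\frac12\log_2H\rceil$ and $\Gamma=600(\ell+1)^2\log(2S(\ell+1)/\delta)$.

*Preprocessing.*

1. Draw independent uniform marks $t_s\in[0,1]$. For $0\le j\le\ell$, set $\mathcal L_j=\{s:t_s\le2^{-j}\deg(s)\}$. Set $\mathcal L_{\ell+1}=\emptyset$.
2. Let $M_j$ be $M$ with the rows in $\mathcal L_{j+1}$ set to zero.
3. By Lemma 1, find a row vector $\nu_j$ such that $\sigma_j:=\nu_j(I-M_j)$ is entrywise within a factor of two of $\mathbf 1_{\mathcal L_j}+2^{-j}\mathbf 1$.

*Query $g$.* For $j=\ell,\ell-1,\dots,0$:

4. Set $\hat g_j=\hat u_{j+1}$ on $\mathcal L_{j+1}$ and $\hat g_j=g$ elsewhere.
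5. Start $\operatorname{Poisson}(\Gamma\nu_j(y)\hat g_j(y))$ independent particles at each state $y$. A particle at $y$ stops with probability $\sigma_j(y)/\nu_j(y)$, and moves to $x$ with probability $\nu_j(x)M_j(x,y)/\nu_j(y)$.
6. For $x\in\mathcal L_j$, let $\hat u_j(x)$ be the number of particles stopping at $x$, divided by $\Gamma\sigma_j(x)$.

*Return* $\{\hat u_0\ge3/4\}$.

Query vectors are stored sparsely. Appendix A.2 describes how the particles are simulated.

**Theorem 1 (Locating large values).** *Preprocessing takes expected time $\widetilde O(m)$. Consider any query $g\ge0$, which may depend on all earlier randomness. With conditional probability at least $1-\delta$, its answer $F$ satisfies*

$$
\{Gg\ge1\}\subseteq F\subseteq\{Gg\ge1/2\}. \tag{2}
$$

*The query takes time $\widetilde O(1+|\operatorname{supp}g|)+X$, where, for every vector $\Phi\ge0$ fixed before preprocessing,*

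$$
\mathbb E\big[X\,\mathbf 1\{Gg\le\Phi\}\big]=\widetilde O\big(\sqrt H\,\|\Phi\|_{\deg}\big).
$$

See Appendix A for the proof.

## 4 Local correction in regularized MDPs

### 4.1 The benefit of a logarithmic barrier

Suppose every state has two actions. Appendix C.1 reduces the general case to this one. A *regularized operator* is a map

$$
(\mathcal Tv)(s)=\max_{\pi_1+\pi_2=1,\ \pi_a>0}
\Big\{\sum_{a}\pi_a\big(c(s,a)+M_{s,a}v\big)-\Omega(\pi)\Big\},
\qquad \Omega(\pi)=-\log(4\pi_1\pi_2)\ge0.
$$

Here the rewards $c$ are arbitrary real numbers, and each row $M_{s,a}$ is nonnegative with sum at most $\gamma$. Write $q_a=c(s,a)+M_{s,a}v$. The maximizer $\pi_v$ is determined by

$$
q_1+1/\pi_1=q_2+1/\pi_2, \tag{3}
$$

which is a quadratic equation.

The operator is a monotone $\gamma$-contraction. Its fixed point $V$ is the entrywise maximum of the regularized policy values $W^\pi$. We call $p$ a *subsolution* if $p\le\mathcal Tp$. Every subsolution lies below $V$, and the maximum of two subsolutions is a subsolution.

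**Lemma 2 (Sources of error).** *Let $p$ be a subsolution, $e=\mathcal Tp-p$ and $w=V-p$. Let $M$ be the chain of the policy $\pi_p$, and $G=(I-M)^{-1}$. Then $w$ is superharmonic and $Ge\le w$. Moreover, if $u$ is superharmonic and $u\ge w$ on $\{w>1/8\}$, then*

$$
w\le2Ge+2u.
$$

Thus a state has appreciable error only if one policy evaluation reveals it, or if the *current* policy leads from it toward states with large error. The barrier matters here. Under entropy regularization, error could arrive through an action that the current policy takes with exponentially small probability.

**Lemma 3 (Evaluation and polishing).** *Let $\xi\le1/8$. Each of the following takes expected time $\widetilde O(m)$.*

*(a) Given a policy $\pi$, compute a subsolution $v\ge W^\pi-\xi$.*

*(b) Given a subsolution within $1/8$ of $V$, compute a subsolution within $\xi$ of $V$.*

Both lemmas are proved in Appendix B.

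### 4.2 Algorithm and its performance guarantee

Let $p$ be a subsolution with unknown error $D=V-p$, and let $\Delta\ge\max\{1,\|D\|_\infty\}$ be known. Fix $e$, $M$ and $G$ as in Lemma 2. We introduce the residual $e$ gradually, through the regularized operators

$$
\mathcal R_\lambda v=\mathcal T(p+v)-p-(1-\lambda)e,\qquad 0\le\lambda\le1.
$$

Their fixed points move from $0$ to $D$. Set

$$
\eta=\frac1{64L},\qquad
n=\Big\lceil\frac\Delta\eta\log\frac{H\Delta}\eta\Big\rceil,\qquad
\lambda_i=1-\Big(1-\frac\eta\Delta\Big)^i,
$$

where $L=O(\log(H\Delta))$ is the least positive integer for which $2^L>n$. Let $i^-$ be $i$ with its lowest nonzero binary digit cleared. *Restricting* an operator to $U$ means holding all values outside $U$ at zero.

The algorithm calls a subroutine $\operatorname{Source}(T,U)$, described in Lemma 4 of Appendix B. It uses one linear solve on $U$ to produce a reward vector supported on $T$ whose value lies between one and two on $T$.

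**Algorithm 2 (Correct).**

1. Preprocess $M$ by Algorithm 1 with failure parameter $\delta/n$.
2. Approximate $Ge$ and choose $U_1$ with $\{Ge\ge\eta/4\}\subseteq U_1\subseteq\{Ge\ge\eta/8\}$. Set $v_0=0$. If $U_1$ is empty, set $v_n=0$ and go to step 4.
3. For $i=1,\dots,n$:
   - Starting from $v_{i-1}$, apply Lemma 3(b) with accuracy $\eta$ to $\mathcal R_{\lambda_i}$ restricted to $U_i$. Let $v_i$ be the maximum of the result and $v_{i-1}$.
   - Set $z_i=v_i-v_{i^-}$ and $T_{i,k}=\{z_i\ge2^{k+2}\eta\}$.
   - Set $g_i=\sum_{k=0}^{L-1}2^{k+3}\eta\operatorname{Source}(T_{i,k},U_i)$.
   - Set $U_{i+1}=U_i\cup\operatorname{Locate}(8L^2g_i/\eta)$.
4. Apply Lemma 3(b) with accuracy $\xi$ to $\mathcal T$, starting from $p+v_n$, and return the result.

**Theorem 2 (Local correction).** *With probability at least $1-\delta$, all calls to Locate satisfy (2). In that event, Algorithm 2 returns a subsolution within $\xi$ of $V$. The expected time until termination or the first violation of (2) is*

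$$
\widetilde O\big(m+(\Delta+\sqrt H)\|D\|_{\deg}\big).
$$

### 4.3 Architecture of the proof

The proof, given in Appendix B.4, has three parts.

**The working set is large enough.** Consecutive fixed points differ by at most $\eta$, so $v_{i-1}$ already identifies the states with large error in round $i$. Lemma 2 bounds all other errors by values in the fixed chain $M$, and Locate finds the states where these values matter.

**The working set is small.** A state is added only if $D$ is at least inverse polylogarithmic there. Each local solve therefore costs $\widetilde O(\|D\|_{\deg})$.

**The queries have small total mass.** Querying all of $v_i$ in each round would pay repeatedly for the same error. Algorithm 2 queries only dyadic increments. By convexity, the values of these queries sum to $\widetilde O(1)\cdot D$.

## 5 Planning in Markov decision processes

### 5.1 Following the regularization path

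For a two-action MDP, let $\mathcal T_\beta$ be the regularized operator with $c=\beta r$ and $M_{s,a}=\gamma P_{s,a}$. Denote its fixed point by $V_\beta$. As $\beta$ grows, $V_\beta/\beta$ approaches $V^\star$. Set

$$
\alpha=H^{-3/4},\qquad \xi=\frac1{8H},\qquad \beta_k=\frac\xi H(1+\alpha)^k.
$$

Let $K$ be the least integer with $\beta_K\ge36H^3/\epsilon^2$, and put

$$
\Delta=1+4K\xi+\alpha H\log(1+\beta_KH).
$$

Then $K=\widetilde O(H^{3/4})$ and $\Delta=\widetilde O(H^{1/4})$.

**Algorithm 3 (Plan).**

1. Set $v^{(0)}=0$.
2. For $k=0,\dots,K-1$:
   - Let $\pi$ be the maximizing policy in $\mathcal T_{\beta_k}v^{(k)}$.
   - Apply Lemma 3(a) to $\pi$ and $\mathcal T_{\beta_{k+1}}$ with accuracy $\xi$, obtaining $p_k$.
   - Apply Algorithm 2 to $p_k$ and $\mathcal T_{\beta_{k+1}}$ with parameters $\Delta$, $\xi$ and $\delta=1/(10K)$, obtaining $v^{(k+1)}$.
3. If the ordinary Bellman residual of $v^{(K)}/\beta_K$ has sup norm at most $\epsilon/(2H)$, return its greedy policy.

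The algorithm restarts if this test fails or if it exceeds the time limit given in Appendix C.3.

### 5.2 Performance guarantee

**Theorem 3 (Planning in time sublinear in the horizon).** *There is a randomized algorithm that, given any discounted MDP with $m$ nonzero transition probabilities and any $\epsilon\in(0,1]$, returns a deterministic $\epsilon$-optimal policy. Its output is always correct, and its expected running time is*

$$
\frac{m}{(1-\gamma)^{3/4}}\cdot\log^{O(1)}\!\Big(\frac{2m}{(1-\gamma)\epsilon}\Big).
$$

**Proof sketch.** The map $\beta\mapsto V_\beta(s)$ is convex, and evaluating the previous policy follows an approximate tangent. The error of each prediction is therefore bounded by a second difference, and these differences telescope.

**Lemma 4 (Total prediction error).** *Until the first violation of (2), the errors $D_k=V_{\beta_{k+1}}-p_k$ are nonnegative and satisfy $\sum_kD_k\le\Delta$ at every state.*

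Summing the bound of Theorem 2 now gives

$$
\widetilde O\big(Km+(\Delta+\sqrt H)\,m\Delta\big)=\widetilde O(mH^{3/4}).
$$

The complete proof is in Appendix C.

### 5.3 Consequences for offline RL and average rewards

For an initial distribution $\rho$, write $J(\pi)=\rho V^\pi$, and let $d^\pi$ be the normalized discounted occupancy measure.

**Corollary 1 (Pessimistic planning).** *Given the data and the penalties on observed pairs, an $\epsilon$-optimal policy $\hat\pi$ of the pessimistic MDP can be computed in expected time $\widetilde O(N+\hat mH^{3/4})$.*

*Suppose also that $|\hat r-r+\gamma(\hat P-P)V|\le b$ on observed pairs for every $V\in[0,H]^S$. Set $b=H$ on unobserved pairs. Then every policy $\pi$ satisfies*

$$
J(\pi)-J(\hat\pi)\le2H\,\mathbb E_{d^\pi}[b]+\epsilon.
$$

The inequality is the standard guarantee of pessimism. The improvement is in the planning cost, which is $\widetilde O(\hat mH)$ for value iteration.

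**Corollary 2 (Average rewards).** *Suppose the optimality equation $\bar r+h(s)=\max_a\{r(s,a)+P_{s,a}h\}$ has a solution with scalar gain $\bar r$ and $0\le h\le B$, where $B$ is known. A policy with average reward at least $\bar r-\epsilon$ from every state can be computed in expected time $\widetilde O(m((B+1)/\epsilon)^{3/4})$.*

Both corollaries are proved in Appendix C.4.

## 6 Related work

### 6.1 Algorithms for planning

Sidford et al. (2018) introduced variance-reduced value iteration, which Jin et al. (2024, 2025) improved to the bounds in Table 1. Ignoring logarithms, Theorem 3 improves on those bounds when $m/A<\sqrt H$. It does not supersede sampling on very dense rows.

Optimal model-free sample complexity is now known at every accuracy (arXiv:2612.20059). Sampling alone cannot answer Question 1, since it needs about $AH^3/\epsilon^2$ samples (Azar et al., 2013), and this is at least $AH$ for every nontrivial accuracy.

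For $m=O(S)$ and $H<S^{4/3}$, our bound is subquadratic and hence also improves on interior point methods (Cohen et al., 2019; van den Brand et al., 2021). Graur et al. (2026) use approximate solvers of these kinds to obtain exact algorithms.

Earlier acceleration results require structure, such as reversibility or a restricted spectrum (Goyal and Grand-Clément, 2023; Akian et al., 2022). The lower bounds mentioned in Section 1.1 do not apply to our algorithm, which solves linear systems and makes local updates.

### 6.2 Pessimism in offline RL

Planning in a pessimistic model is also the approach of Kidambi et al. (2020) and Yu et al. (2020). Corollary 1 covers penalties that are fixed once the data are seen. It does not cover the value-dependent penalties of Li et al. (2024). We claim no new statistical rate, and we do not address the adaptive optimality conjecture of Rashidinejad et al. (2021).

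### 6.3 Origins of the techniques

Several ingredients come from earlier work.

- **Regularization.** Geist et al. (2019) study regularized Bellman operators, and Agarwal et al. (2021) use logarithmic barriers on policies. Puterman and Brumelle (1979) analyze policy iteration as Newton's method.
- **Path following.** Using convexity to shorten a temperature schedule follows Štefankovič et al. (2009). Lazy updates on a dyadic schedule are standard in robust interior point methods; see Lee and Vempala (2021).
- **Local computation.** Backward propagation underlies prioritized sweeping (Moore and Atkeson, 1993) and local PageRank algorithms (Andersen et al., 2007). For undirected graphs, Durfee et al. (2019) and Gao et al. (2021) use walks between random terminals, and the latter combine a locator with path following. Skipping repeated visits by linear algebra appears there and in Kelner and Mądry (2009).

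The contributions here are the error bound of Lemma 2, the locator for arbitrary directed chains, and the amortized correction procedure that joins them.

## 7 Discussion

The linear dependence of value iteration on the horizon can be improved for all MDPs while keeping a nearly linear dependence on their size. The algorithm has large logarithmic factors, and we make no claim about its practical speed. Three questions remain.

- **Improving the exponent.** If the overhead $\sqrt H$ in Theorem 1 were replaced by $\Lambda$, retuning $\alpha$ would give time $\widetilde O(m(\sqrt{\Lambda H}+H^{2/3}))$. We do not know whether $\widetilde O(m\sqrt H)$ is attainable.
- **Robust MDPs and games.** The amortization uses convexity of the value in the rewards. This can fail when an adversary also makes choices.
- **Function approximation.** The locator needs an explicit transition graph. An analogue that works with features would extend the result beyond the tabular setting.

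## A Proofs for Markov chains

We prove Theorem 1. Write $G_j=(I-M_j)^{-1}$. The vector $\sigma_j$ is defined from the computed $\nu_j$, so $\nu_j=\sigma_jG_j>0$ holds exactly, and the probabilities in step 5 sum to one. Also $2^{-j-1}\le\sigma_j\le4$ and $\nu_j\le4SH$. Every stopping probability is therefore at least inverse polynomial in $SH$.

Preprocessing consists of $\ell+1$ linear solves and the construction of prefix sums for sampling single steps. Its expected time is $\widetilde O(m)$.

### A.1 Correctness of a query

Condition on everything before the query, and put $u=Gg$. Let $g_j$ equal $u$ on $\mathcal L_{j+1}$ and $g$ elsewhere. Then $(I-M_j)u=g_j$, so

$$
G_jg_j=u,\qquad 0\le g_j\le u. \tag{4}
$$

For a path $\omega=(x_0,\dots,x_k)$, let $M_j(\omega)=\prod_{t=1}^kM_j(x_{t-1},x_t)$. Consider the particles that start at $x_k$, traverse $\omega$ backward and stop at $x_0$. Given $\hat g_j$, their number is Poisson. The factors $\nu_j$ telescope, so its mean is

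$$
\Gamma\,\sigma_j(x_0)\,M_j(\omega)\,\hat g_j(x_k). \tag{5}
$$

Summing over paths, the number stopping at $x$ is Poisson with mean $\Gamma\sigma_j(x)\mu_j(x)$, where $\mu_j=G_j\hat g_j$. By (4) and downward induction, $\mathbb E\hat u_j=u$ on $\mathcal L_j$ and $\mathbb E\hat g_j=g_j$.

Put $a=1/(10(\ell+1))$. On $\mathcal L_j$ we have $\sigma_j\ge1/2$, so Bernstein's inequality for Poisson variables gives

$$
\mathbb P\big(|\hat u_j(x)-\mu_j(x)|>a(1+\mu_j(x))\,\big|\,\hat g_j\big)
\le2e^{-\Gamma a^2/6}=\frac{\delta}{S(\ell+1)}.
$$

With probability at least $1-\delta$, none of these deviations occurs. Assume this from now on.

The chain $M_j$ visits $\mathcal L_{j+1}$ at most once, so $G_j\mathbf 1_{\mathcal L_{j+1}}\le1$. By (4), $G_j(u\mathbf 1_{\mathcal L_{j+1}})\le u$. Hence a bound $|\hat u_{j+1}-u|\le a'(1+u)$ on $\mathcal L_{j+1}$ implies $|\mu_j-u|\le a'(1+u)$ everywhere. It follows that

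$$
|\hat u_j-u|\le\big((1+a)(1+a')-1\big)(1+u)\quad\text{on }\mathcal L_j.
$$

The set $\mathcal L_0$ contains every state, and $(1+a)^{\ell+1}-1\le1/8$. Thus $|\hat u_0-u|\le(1+u)/8$, which implies (2).

### A.2 Running time of a query

**Simulation.** At level $\ell$, simulate every step of every particle.

At a level $j<\ell$, simulate the first step directly. Afterward maintain the set $B$ of states entered so far. One linear system on $B$ gives the expected visit counts before the particle stops or leaves $B$. These counts give the law of its next outcome, which is either a stopping state in $B$ or a first state outside $B$. Draw that outcome, and continue if the particle has not stopped.

This draw can be made exactly. Choose one uniform number, and compute the cumulative probabilities to accuracies $\zeta=1/2,1/4,\dots$ until the outcome is determined. Accuracy $\zeta$ is insufficient with probability $O(\zeta\operatorname{vol}(B))$. By Lemma 1, the conditional expected cost of a draw is $\widetilde O(\operatorname{vol}(B))$.

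Every draw either stops the particle or enlarges $B$. We may therefore charge a particle with path $\omega$ the amount $\widetilde O(1+\operatorname{vol}(B_\omega)^2)$, where $B_\omega=\{x_0,\dots,x_{k-1}\}$. Generating particles and maintaining sparse vectors costs $\widetilde O(1+|\operatorname{supp}g|)$ plus $\widetilde O(1)$ per particle.

**Number of particles.** On the event $u\le\Phi$, the conditional expected number at level $j$ is $\Gamma\sigma_ju\le\Gamma\sigma_j\Phi$. This upper bound no longer involves the query. Averaging over the preprocessing gives

$$
\mathbb E[\Gamma\sigma_j\Phi]\le4\Gamma\,2^{-j}\|\Phi\|_{\deg}. \tag{6}
$$

**Levels $j<\ell$.** Put $R_j=2^{j+1}\log(m^3H)$. By (6), paths with $\operatorname{vol}(B_\omega)\le R_j$ have expected total charge $\widetilde O(2^j\|\Phi\|_{\deg})$.

For any other fixed path, $M_j(\omega)$ vanishes unless $B_\omega$ avoids $\mathcal L_{j+1}$. Independence of the marks gives

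$$
\mathbb E M_j(\omega)\le M(\omega)e^{-2^{-j-1}\operatorname{vol}(B_\omega)}\le\frac{M(\omega)}{m^3H}.
$$

Each charge is $\widetilde O(m^2)$, and $\sum_\omega M(\omega)\le SH$. By (5) and $g_j\le\Phi$, these paths contribute $\widetilde O(\|\Phi\|_\infty)$.

**Level $\ell$.** Choose $k_0=O(H\log(SH))$ such that $S\sum_{k>k_0}(k+1)\gamma^k\le1$. By (6), paths of length at most $k_0$ cost $\widetilde O(H2^{-\ell}\|\Phi\|_{\deg})$. By (5), longer paths contribute $\widetilde O(\|\Phi\|_\infty)$.

Since $2^\ell\asymp\sqrt H$ and $\|\Phi\|_\infty\le\|\Phi\|_{\deg}$, summing over levels proves the theorem. ∎

## B Proofs for regularized MDPs

### B.1 Proof of Lemma 2

Using the policy $\pi_p$ in the maximum that defines $\mathcal T(p+w)$ shows that

$$
w=e+Mw+R\qquad\text{for some }R\ge0.
$$

Hence $w$ is superharmonic and $Ge\le w$.

**Bounding the remainder.** Fix $s$ with $w(s)\le1/8$, and write $\pi=\pi_p(s)$. Let $Y$ be the value of $w$ after one step of $M$ from $s$, with $Y=0$ if the chain is killed. Put

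$$
y_a=M_{s,a}w,\qquad \bar y=\mathbb EY=(Mw)(s)\le1/8,\qquad x_a=\pi_a(y_a-\bar y).
$$

Then $x_1=-x_2$, and Jensen's inequality gives

$$
|x_1|\le\tfrac12\mathbb E|Y-\bar y|=\mathbb E(\bar y-Y)_+\le1/8. \tag{7}
$$

Write any competing action distribution as $\pi'_a=t_a\pi_a$. By (3), its objective in $\mathcal T(p+w)(s)$ equals

$$
(\mathcal Tp)(s)+\bar y+\sum_a\big[(t_a-1)x_a-(t_a-1)+\log t_a\big].
$$

The supremum of the bracket over $t_a>0$ is $-x_a-\log(1-x_a)$. Summing over the two actions and using (7),

$$
R(s)\le-\log(1-x_1^2)\le2x_1^2\le2\,\mathbb E\big[(\bar y-Y)_+^2\big]. \tag{8}
$$

Only downward deviations of $Y$ appear, however large $w$ is at the successors of $s$.

**Absorbing the remainder.** Define $\Psi(z)=z+4z^2$ on $[0,1/8]$, and extend it linearly with slope two. This function is convex and $2$-Lipschitz, and $z\le\Psi(z)\le2z$. For every $z\ge0$,

$$
\Psi(z)\ge\Psi(\bar y)+\Psi'(\bar y)(z-\bar y)+4(\bar y-z)_+^2.
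$$

Taking expectations and applying (8) gives $(M\Psi(w))(s)\ge\Psi(\bar y)+2R(s)$. Therefore

$$
\Psi(w(s))\le\Psi(\bar y)+2e(s)+2R(s)\le2e(s)+(M\Psi(w))(s).
$$

The vector $f=\Psi(w)-2Ge-2u$ thus satisfies $f\le Mf$ on $\{w\le1/8\}$. On the remaining states, $f\le2w-2u\le0$. By (1), $f\le0$ everywhere, and so $w\le\Psi(w)\le2Ge+2u$. ∎

### B.2 Proof of Lemma 3

(a) Let $\mathcal T^\pi$ be the affine operator obtained by fixing $\pi$. By Lemma 1, find $x$ with $\|\mathcal T^\pi x-x\|_\infty\le\xi/(2H)$, and set $v=x-\xi/2$. Then

$$
\mathcal Tv-v\ge\mathcal T^\pi v-v\ge-\frac{\xi}{2H}+(1-\gamma)\frac\xi2=0.
$$

Also $\|x-W^\pi\|_\infty\le\xi/2$, so $v\ge W^\pi-\xi$.

(b) Suppose $w=V-p\le1/8$. Lemma 2 with $u=0$ gives $Ge\ge w/2$. Since $W^{\pi_p}=p+Ge$, applying part (a) to $\pi_p$ with accuracy $\xi/4$ gives a subsolution with error at most $\|w\|_\infty/2+\xi/4$. This is again at most $1/8$. Repeating $O(\log(1/\xi))$ times proves the claim. ∎

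### B.3 Constructing sources

The next lemma computes a local version of the classical equilibrium measure of a set.

**Lemma 4′ (Source).** *Let $T\subseteq U$. Suppose some superharmonic $\phi_0$ satisfies $\phi_0\ge1$ on $T$ and $\phi_0\le1/4$ off $U$. In expected time $\widetilde O(\operatorname{vol}(U))$ one can compute a vector $g=\operatorname{Source}(T,U)\ge0$, supported on $T$, such that:*

- *$Gg\ge1$ on $T$;*
- *$Gg\le2\phi$ for every superharmonic $\phi$ with $\phi\ge1$ on $T$.*

*Proof.* Return zero if $T$ is empty. Otherwise let $h$ equal one on $T$, vanish off $U$, and satisfy $h=Mh$ on $U\setminus T$. This is a linear system on $U$, and $0\le h\le1$. Put $g^0=\mathbf 1_T(1-Mh)\ge0$.

The vector $(I-M)h$ equals $g^0$ on $U$ and is nonpositive off $U$. Hence $Gg^0\ge h$.

Let $a=\max_TGg^0$. Since $g^0$ is supported on $T$, (1) gives $Gg^0\le a\phi_0$. The vector $f=Gg^0-h$ therefore satisfies $f\le a/4$ off $U$, while $f=Mf$ on $U$. Another application of (1) gives $a\le1+a/4$, so $a\le4/3$.

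Compute $g^0$ to accuracy $1/(3H)$ and add $1/(3H)$ on $T$. The result $g$ satisfies $g^0\le g\le g^0+\frac{2}{3H}\mathbf 1_T$. Thus $1\le Gg\le2$ on $T$. Applying (1) to $Gg-2\phi$ finishes the proof. ∎

### B.4 Proof of Theorem 2

There are at most $n$ queries, so all of them satisfy (2) with probability at least $1-\delta$. We analyze the run up to the first violation.

**The exact path.** Let $w(\lambda)$ be the fixed point of $\mathcal R_\lambda$, and put $w_i=w(\lambda_i)$. The zero vector is a subsolution of $\mathcal R_\lambda$, with residual $\lambda e$ and maximizing policy $\pi_p$. Lemma 2 therefore applies to every $w(\lambda)$ with the same chain $M$. In particular, all $w_i$ and $D$ are superharmonic, and $e\le Ge\le D$.

Each coordinate of $w(\lambda)$ is a maximum of nondecreasing affine functions of $\lambda$. Also $w(0)=0$ and $w(1)=D$. Since $\lambda_{i+1}=(1-\eta/\Delta)\lambda_i+\eta/\Delta$, convexity gives

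$$
0\le w_{i+1}-w_i\le\frac\eta\Delta D\le\eta. \tag{9}
$$

Define $\tau_i=\min\{1,(i-i^-)\eta/\Delta\}$. For each $k<L$, at most $n/2^k$ indices have $i-i^-=2^k$. Consequently,

$$
w_i-w_{i^-}\le\tau_iD,\qquad \sum_{i=1}^n\tau_i\le\frac{nL\eta}{\Delta}=\widetilde O(1). \tag{10}
$$

**The invariants.** We prove the following statements by induction on $i$.

(a) $w_i\le\eta$ off $U_i$.

(b) The vector $v_i\ge0$ is a subsolution of $\mathcal R_{\lambda_i}$, vanishes off $U_i$, and satisfies $v_i\le w_i\le v_i+2\eta$.

(c) $Gg_i\ge z_i$ on $\{z_i\ge4\eta\}$, and $Gg_i\le8L\tau_iD$ everywhere.

Statement (b) holds for $i=0$ with $U_0=\emptyset$. Assume that all three statements hold in the rounds before $i$.

*Proof of (a).* Let $\mathcal J$ consist of the positive indices in the sequence $i-1,(i-1)^-,((i-1)^-)^-,\dots$. Then $|\mathcal J|\le L$ and $v_{i-1}=\sum_{j\in\mathcal J}z_j$.

By (9) and (b), $w_i\le v_{i-1}+3\eta$. Wherever $w_i>1/8$, we thus have $v_{i-1}\ge w_i/2$. At such a state, some $j\in\mathcal J$ has $z_j\ge w_i/(2L)>4\eta$. By (c), the superharmonic vector

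$$
u=2L\sum_{j\in\mathcal J}Gg_j
$$

dominates $w_i$ on $\{w_i>1/8\}$.

Off $U_i$, we have $Ge<\eta/4$, and (2) gives $Gg_j<\eta/(8L^2)$ for every $j<i$. Lemma 2 now yields $w_i\le2Ge+2u\le\eta$ there.

*Proof of (b).* Let $w^U$ be the fixed point of $\mathcal R_{\lambda_i}$ restricted to $U_i$, extended by zero. For the restricted operator, $v_{i-1}$ is a subsolution. The restriction of $w_i$ is a supersolution, because $w_i\ge0$. Hence $v_{i-1}\le w^U\le w_i$.

On $U_i$, contraction gives $w_i-w^U\le\gamma\|w_i-w^U\|_\infty$. Off $U_i$, this difference is at most $\eta$ by (a). Therefore $w_i-w^U\le\eta$ everywhere.

Since $w^U-v_{i-1}\le3\eta\le1/8$, Lemma 3(b) applies. The resulting $v_i$ is a nonnegative subsolution on $U_i$ and is within $\eta$ of $w^U$. Off $U_i$, we have $\mathcal R_{\lambda_i}v_i\ge\mathcal R_{\lambda_i}0\ge0=v_i$. This proves (b).

*Proof of (c).* Each $T_{i,k}$ lies in $U_i$, and $w_i\ge z_i\ge4\eta$ on it. By (a), the Source lemma applies with $\phi_0=w_i/(4\eta)$.

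We have $z_i\le\Delta<2^L\eta$. If $z_i(s)\ge4\eta$, there is thus an index $0\le k<L$ with $2^{k+2}\eta\le z_i(s)<2^{k+3}\eta$. The corresponding term of $g_i$ gives $(Gg_i)(s)\ge z_i(s)$.

On $T_{i,k}$, statement (b) and (10) give

$$
\tau_iD\ge w_i-w_{i^-}\ge z_i-2\eta\ge2^{k+1}\eta.
$$

Apply the upper bound of the Source lemma with $\phi=\tau_iD/(2^{k+1}\eta)$. Each of the $L$ terms of $g_i$ has value at most $8\tau_iD$, which proves (c).

**Correctness.** By the choice of $n$,

$$
D-w_n\le H(1-\lambda_n)\|e\|_\infty\le H\Delta e^{-n\eta/\Delta}\le\eta.
$$

Also $v_n\le\mathcal R_{\lambda_n}v_n\le\mathcal R_1v_n$. Thus $p+v_n$ is a subsolution of $\mathcal T$ with error at most $3\eta\le1/8$, and step 4 succeeds. If $U_1$ is empty, every round would produce $v_i=g_i=0$ and add no state. Skipping the loop is therefore valid.

**Running time.** Steps 1, 2 and 4 take expected time $\widetilde O(m)$. The same time suffices to precompute the coefficients of $\mathcal R_\lambda$, which are affine in $\lambda$.

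Every state in $U_1$ has $D\ge\eta/8$. Every state added later has $Gg_i\ge\eta/(16L^2)$ for some $i$, and hence $D\ge\eta/(128L^3)$ by (c). It follows that $\operatorname{vol}(U_i)=\widetilde O(\|D\|_{\deg})$.

The loop runs only when $U_1$ is nonempty. Apart from the term $X$ in Theorem 1, each round then has expected cost $\widetilde O(\operatorname{vol}(U_i))$. These costs total $\widetilde O(\Delta\|D\|_{\deg})$.

For query $i$, apply Theorem 1 with $\Phi=64L^3\tau_iD/\eta$. This vector is fixed before preprocessing, and it bounds the value of the query by (c). By (10), the remaining expected cost is $\widetilde O(\sqrt H\|D\|_{\deg})$. ∎

## C Proofs for general MDPs

### C.1 Reduction to two actions

Give the actions of each state distinct binary names of a common length $d\ge1$, with $d=O(\log(2A))$. The new states are pairs consisting of an original state and a proper prefix of one of its action names.

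The two new actions append a bit. If only one bit leads to a valid name, both append that bit. Completing the name of $a$ earns $r(s,a)$ and moves to $(s',\emptyset)$ with probability $P_{s,a}(s')$. All other moves are deterministic and earn zero. The new discount factor is $\gamma^{1/d}$.

The new MDP has $O(md)$ nonzero entries and horizon at most $dH$. Each of its deterministic policies induces an original policy $\pi$, and every deterministic $\pi$ arises in this way. The new value at $(s,\emptyset)$ is $\gamma^{(d-1)/d}V^\pi(s)$. Since $\gamma\ge1/2$, solving the new MDP to accuracy $\epsilon/2$ suffices. From now on, $m$, $H$ and $\epsilon$ refer to the two-action problem.

### C.2 Proof of Lemma 4

For a policy $\pi$, let $E^\pi\ge0$ be its expected discounted sum of penalties $\Omega$. Then

$$
V_\beta=\max_\pi W_\beta^\pi,\qquad W_\beta^\pi=\beta V^\pi-E^\pi.
$$

The uniform policy has no penalty, so $0\le V_\beta\le\beta H$. At $V_\beta$, both action values $q_a$ lie in $[0,\beta H]$. By (3), the less likely action has probability at least $1/(2+\beta H)$. The optimal policy $\pi_\beta$ therefore satisfies

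$$
\Omega(\pi_\beta(s))\le\log(1+\beta H),\qquad E^{\pi_\beta}\le H\log(1+\beta H). \tag{11}
$$

For $-1\le k<K$, define $Z_k=V_{\beta_{k+1}}-(1+\alpha)V_{\beta_k}$. We have

$$
(1+\alpha)V_{\beta_k}=\max_\pi\big\{W^\pi_{\beta_{k+1}}-\alpha E^\pi\big\}.
$$

Dropping the last term gives $Z_k\ge0$. Substituting $\pi_{\beta_{k+1}}$ and using (11) gives $Z_k\le\alpha H\log(1+\beta_KH)$.

Suppose $v^{(k)}$ is a subsolution of $\mathcal T_{\beta_k}$ within $\xi$ of $V_{\beta_k}$. This holds for $k=0$, since $\beta_0H=\xi$. Its maximizing policy $\pi$ satisfies $W^\pi_{\beta_k}\ge v^{(k)}\ge V_{\beta_k}-\xi$. Because $W^\pi_\beta$ is affine in $\beta$,

$$
\begin{aligned}
W^\pi_{\beta_{k+1}}
&=(2+\alpha)W^\pi_{\beta_k}-(1+\alpha)W^\pi_{\beta_{k-1}}\\
&\ge(2+\alpha)V_{\beta_k}-(1+\alpha)V_{\beta_{k-1}}-3\xi.
\end{aligned}
$$

The subsolution $p_k$ loses at most another $\xi$. Hence

$$
0\le D_k\le Z_k-Z_{k-1}+4\xi. \tag{12}
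$$

In particular $D_k\le\Delta$, so Theorem 2 applies and continues the induction unless (2) is violated. Summing (12) over any initial sequence of steps gives $\sum_kD_k\le\Delta$. ∎

### C.3 Proof of Theorem 3

**Soundness of the test.** Let $\mathcal T^\star$ be the ordinary Bellman operator. Suppose $\|\mathcal T^\star v-v\|_\infty\le\epsilon/(2H)$, and let $\pi$ be greedy for $v$. By contraction, both $V^\star$ and $V^\pi$ are within $\epsilon/2$ of $v$. Every returned policy is therefore $\epsilon$-optimal.

**Passing the test.** With probability at least $0.9$, no query in an attempt violates (2). In this event, $v^{(K)}$ is within $\xi$ of $V_\beta$, where $\beta=\beta_K$.

Consider the action values at $V_\beta$. By (3), the probability of the worse action times $|q_1-q_2|$ is at most one. Together with (11), this gives

$$
0\le\max_aq_a-V_\beta(s)\le1+\log(1+\beta H).
$$

For $v=v^{(K)}/\beta$, we obtain

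$$
\|\mathcal T^\star v-v\|_\infty
\le\frac{1+\log(1+\beta H)+2\xi}{\beta}
\le3\sqrt{\frac H\beta}\le\frac{\epsilon}{2H}.
$$

**Running time.** Each call to Algorithm 2 uses fresh randomness. Apply Theorem 2 conditionally on its input, and sum over calls. Lemma 4 gives $\sum_k\|D_k\|_{\deg}\le3m\Delta$. The expected time until the attempt ends or first violates (2) is thus at most

$$
\bar T=\widetilde O\big(Km+(\Delta+\sqrt H)m\Delta\big)=\widetilde O(mH^{3/4}),
$$

where $\bar T$ is a fixed function of $m$, $H$ and $\epsilon$.

Stop each attempt after time $10\bar T$. By Markov's inequality and a union bound, an attempt returns a policy with probability at least $0.8$. Independent restarts give expected total time $O(\bar T)$. ∎

### C.4 Proofs of the corollaries

**Corollary 1.** Counting transitions takes time $\widetilde O(N)$. On the observed states and one absorbing state, the pessimistic MDP has $O(\hat m)$ nonzero entries. Rescale its rewards to $[0,1]$ and apply Theorem 3.

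Let $\hat V\in[0,H]^S$ be its optimal value, extended by zero to unobserved states. The assumption on $b$ gives

$$
r(s,a)+\gamma P_{s,a}\hat V\le\hat V(s)+2b(s,a)
$$

for every pair. Summing along a trajectory of $\pi$ yields $J(\pi)\le\rho\hat V+2H\mathbb E_{d^\pi}[b]$.

The same assumption makes the true value $V^{\hat\pi}$ a supersolution of the pessimistic evaluation equation for $\hat\pi$. Hence $V^{\hat\pi}\ge\hat V-\epsilon$, which proves the claim. ∎

**Corollary 2.** Choose the discount factor so that $H=(B+1)/\epsilon$. The optimality equation and $h\le B$ show that $v=\bar rH+h-B$ satisfies $v\le\mathcal T^\star v$. Thus $V^\star\ge\bar rH-B$.

Use Theorem 3 to find a $1$-optimal discounted policy $\pi$. Let $P_\pi^\infty$ be the Cesàro limit of the powers of its transition matrix. Its average reward is

$$
P_\pi^\infty r_\pi=(1-\gamma)P_\pi^\infty V^\pi\ge\bar r-\frac{B+1}{H}=\bar r-\epsilon.
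$$

∎
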